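# AN INVERSE THEOREM FOR CLUSTERED MATRIX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustered matrix approximation replaces the dense factors of a truncated SVD by block diagonal factors, and it can be far cheaper to store. In this paper we relate the existence of such approximations to the spectra of Hadamard (entrywise) powers of the Gram matrix. Let $A$ have stable rank $N$, and suppose that the Hadamard square of $AA^{\mathsf T}$ has rank at most $KN$. We prove that the rows of $A$ can be divided, in polynomial time, into $O(KN\log(1/\varepsilon))$ clusters so that rank $O(K^2/\varepsilon^6)$ per cluster gives relative Frobenius error $\varepsilon$. No clusters are assumed to exist. If the rank condition holds only approximately, its error carries over up to a constant factor, with a rank per cluster that is quasipolynomial in $K/\varepsilon$. Together with an elementary converse, this characterizes the matrix families that can be approximated to every fixed accuracy by $O(N)$ clusters of bounded rank. We also prove a theorem without reference to the stable rank. If the $J$th Hadamard power has rank at most $H$, then for fixed $J$ and $\varepsilon$ it suffices to use $O(H^3)$ clusters of rank $O(H^{(2+\log_2J)/J})$. The order $(\log J)/J$ of this exponent is optimal when the number of clusters is a fixed power of $H$.

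**Key words.** clustered matrix approximation, Hadamard product, stable rank, subspace clustering, kernel matrices, small doubling

**AMS subject classifications.** 15A23, 15A69, 65F55, 11B30

## 1. Introduction.

### 1.1. Motivation.

Savas and Dhillon [12] proposed approximating a matrix $A\in\mathbb R^{m\times n}$, after reordering its rows and columns, by

$$A\approx \bar U\bar S\bar V^{\mathsf T},\qquad \bar U=\operatorname{diag}(U_1,\dots,U_c),\quad \bar V=\operatorname{diag}(V_1,\dots,V_c). \tag{1.1}$$

If every block has at most $k$ columns, then (1.1) occupies at most $(m+n)k+(ck)^2$ floating point numbers. In their experiments this format was more accurate than a truncated SVD of the same size. Moreover, range$(\bar U)$ nearly contained the dominant singular subspace.

Their error bounds begin with a given partition. This leaves a more basic question: which matrices have a good partition at all? The Eckart–Young theorem [5] answers the corresponding question for low rank approximation in terms of singular values. The singular values of $A$ cannot answer it for (1.1), because a rotation of the column space preserves them and generally destroys the block structure.

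**A test that involves no partition.** Suppose that the rows of $A$ lie in $c$ subspaces of dimension $k$. Then the entrywise products of pairs of columns span at most $ck^2$ dimensions. For a generic tall matrix of rank $ck$ they span about $(ck)^2/2$ dimensions. The dimension of this span is the rank of the Hadamard square $(AA^{\mathsf T})^{\circ2}$. Thus clusters force the Hadamard square to have unusually low rank. We prove the reverse implication. The following example shows that it can hold only in an approximate sense.

*Example* 1.1. Let the columns of $U\in\mathbb R^{m\times N}$ be an orthonormal basis for the polynomials of degree less than $N$ on $m\gg N$ distinct real nodes. Products of columns span at most $2N-1$ dimensions. Yet any $N$ rows are linearly independent, so an exact representation with rank $k<N$ per cluster needs at least $m/k$ clusters. Theorem 3.1 shows that $O(N\log(1/\varepsilon))$ clusters of rank $O(\varepsilon^{-6})$ give relative error $\varepsilon$. It uses only the dimension count, and no property of polynomials or of the nodes.

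### 1.2. Contributions.

The paper has three main results.

The first is an inverse theorem for the Hadamard square (Theorem 3.1). If its rank is at most $K$ times the stable rank of $A$, then the rank needed per cluster is polynomial in $K$ and $1/\varepsilon$. It does not depend on the size or the rank of $A$. For approximate low rank there is a trade-off. We obtain either a polynomial rank per cluster with a polynomial loss in the error, or a quasipolynomial rank per cluster with a constant loss. The latter yields a necessary and sufficient spectral condition (Corollary 3.5).

The second is an inverse theorem for higher powers (Theorem 3.7). It has no condition on the stable rank, but it requires the rank hypothesis to hold exactly or to high accuracy.

The third is a lower bound (Theorem 4.1). The rank per cluster in Theorem 3.7 has an exponent of order $(\log J)/J$, whereas a dimension count suggests $1/J$. We show that the logarithm is necessary when the number of clusters is bounded by a fixed power of the rank of the Hadamard power.

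### 1.3. Outline.

Section 2 defines the quantities to be compared and records the easy implication. Section 3 contains the algorithm and the two inverse theorems. Section 4 discusses sharpness and kernel matrices. Related work is described in section 5, and section 6 concludes.

### 1.4. Notation.

We write $|x|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The stable rank of $A\ne0$ is $N=\|A\|_F^2/\|A\|_2^2$. A nonzero row $a$ is represented by its direction $x=a/|a|$ and its weight $\nu_x=|a|^2/\|A\|_F^2$. Repeated directions count as separate elements, and zero rows are ignored. Thus

$$\sum_x\nu_x=1,\qquad \sum_x\nu_x\,xx^{\mathsf T}\preceq I/N. \tag{1.2}$$

For a set $\mathcal S$ of rows, $\nu(\mathcal S)$ is its weight, and $\mathbb E_{\mathcal S}$ is the average with respect to $\nu/\nu(\mathcal S)$. We identify $x\otimes x$ with $xx^{\mathsf T}$. Running times count arithmetic operations and symmetric eigendecompositions.

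## 2. Preliminaries.

### 2.1. Clustered approximation error.

Define

$$e(A;c,k)^2=\min\sum_x\nu_x\min_i\operatorname{dist}(x,F_i)^2,$$

where the outer minimum is over families of at most $c$ subspaces $F_i\subseteq\mathbb R^n$ of dimension at most $k$. This is the least squared relative Frobenius error obtainable with $c$ row clusters of rank $k$.

The quantity controls (1.1) in both directions. Every block row of (1.1) has rank at most $k$, so its relative error is at least $e(A;c,k)$.

Conversely, let $A_i$ consist of the rows assigned to $F_i$, and let $U_i$ be an orthonormal basis for range$(A_iP_{F_i})$, where $P_{F_i}$ is the orthogonal projector. For an optimal family this gives $\|A-\bar U\bar U^{\mathsf T}A\|_F\le e(A;c,k)\|A\|_F$. Construct $\bar V$ from $A^{\mathsf T}$ in the same way, and put $\bar S=\bar U^{\mathsf T}A\bar V$. The residual is the orthogonal sum of $(I-\bar U\bar U^{\mathsf T})A$ and $\bar U\bar U^{\mathsf T}A(I-\bar V\bar V^{\mathsf T})$. Hence

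$$\|A-\bar U\bar S\bar V^{\mathsf T}\|_F^2\le\big(e(A;c,k)^2+e(A^{\mathsf T};c,k)^2\big)\|A\|_F^2. \tag{2.1}$$

It therefore suffices to study rows.

### 2.2. Hadamard powers.

Let $A^{(J)}$ be obtained by replacing each row $a=|a|x$ with $|a|x^{\otimes J}$. It has the same Frobenius norm as $A$. Its Gram matrix has entries $|a||a'|\langle x,x'\rangle^J$, and so is a diagonal scaling of $(AA^{\mathsf T})^{\circ J}$. Let

$$\eta_J(A;H)=\min_{\operatorname{rank}B\le H}\|A^{(J)}-B\|_F/\|A\|_F .$$

This number can be computed from the eigenvalues of that $m\times m$ Gram matrix. It vanishes exactly when $\operatorname{rank}(AA^{\mathsf T})^{\circ J}\le H$.

The following observation is standard in its exact form; see, e.g., [11].

PROPOSITION 2.1. *For all positive integers $c,k,J$ we have $\eta_J(A;ck^J)\le\sqrt J\,e(A;c,k)$.*

*Proof.* The sum of the spaces $F_i^{\otimes J}$ has dimension at most $ck^J$. For a unit vector $x$,

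$$\operatorname{dist}(x^{\otimes J},F^{\otimes J})^2=1-|P_Fx|^{2J}\le J\operatorname{dist}(x,F)^2 .\qquad∎$$

## 3. From Hadamard powers to clusters.

Both inverse theorems rest on the identity $(xx^{\mathsf T})y=\langle x,y\rangle x$. If the matrices $xx^{\mathsf T}$ lie in a small space, then multiplication by a typical row $y$ maps them into an ellipsoid with few long axes. Every row that is noticeably correlated with $y$ must then lie near the span of those axes. The rank hypothesis also ensures that there are many such correlations.

### 3.1. The Hadamard square.

#### 3.1.1. Algorithm.

Fix positive integers $H$ and $q$, a number $K\ge1$ with $H\le KN$, and $0<\varepsilon\le1/2$. Put

$$\tau=K/\varepsilon^2,\qquad \Lambda=128K/\varepsilon^2,\qquad k=\big\lceil(4\tau)^q\Lambda/\varepsilon^2\big\rceil,\qquad c=\big\lceil256H\ln(1/\varepsilon)\big\rceil. \tag{3.1}$$

Let $E_1,\dots,E_h$ be the leading $h=\min(H,\operatorname{rank}A^{(2)})$ right singular vectors of $A^{(2)}$. They are symmetric $n\times n$ matrices, orthonormal in the Frobenius inner product. Let $\eta_x$ be the distance from $xx^{\mathsf T}$ to their span. Then

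$$\sum_x\nu_x\eta_x^2=\eta_2(A;H)^2 .$$

Let $Q$ be the spectral projector of $\sum_lE_l^2$ for the eigenvalues that are at most $\tau$. Define

$$B_l=QE_lQ,\qquad \Psi_x=\sum_l(x^{\mathsf T}E_lx)B_l,\qquad \Phi(Z)=\sum_lB_lZB_l .$$

Let $w_x$ be a unit eigenvector for the largest eigenvalue of $\Psi_x$. Finally, put

$$d_x=|x-Qx|+2\eta_x ,$$

and call $x$ *regular* if $d_x\le1/4$. The clusters are formed by Algorithm 1.

---

**Algorithm 1** Clustering from the Hadamard square.

**Input:** $A$, $H$, $K$, $\varepsilon$, and the power parameter $q$.

**Output:** Row clusters, each with a subspace of dimension at most $k$.

1. Let $\mathcal S$ be the set of regular rows.
2. If $\nu(\mathcal S)\le\varepsilon^2$, go to step 6.
3. Choose $y\in\mathcal S$ to maximize the weight of $\mathcal C_y=\{x\in\mathcal S:\langle w_x,y\rangle^2\ge1/\Lambda\}$.
4. Let $F_y$ be spanned by the leading $\min(k,n)$ eigenvectors of $\Phi^q(yy^{\mathsf T})$.
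5. Record $(\mathcal C_y,F_y)$, remove $\mathcal C_y$ from $\mathcal S$, and return to step 2.
6. Add all unassigned rows to any recorded cluster. If there is none, use one cluster with the zero subspace.

---

#### 3.1.2. Analysis and error bounds.

THEOREM 3.1. *Let $A\neq0$ have stable rank $N$. Let $H,q$ be positive integers, let $K\ge\max(1,H/N)$, and let $0<\varepsilon\le1/2$. With $\Lambda$, $k$, and $c$ as in* (3.1),

$$e(A;c,k)\le6\varepsilon+10\,\Lambda^{1/(2q)}\,\eta_2(A;H). \tag{3.2}$$

*Algorithm* 1 *attains this bound in time polynomial in $m$, $n$, and $q$. In particular:*

(a) *If $\operatorname{rank}(AA^{\mathsf T})^{\circ2}\le H$, then $q=1$ gives error at most $6\varepsilon$ with $k=\lceil512K^2/\varepsilon^6\rceil$.*

(b) *For every $A$, the choice $q=\lceil\log_4\Lambda\rceil$ gives error at most $6\varepsilon+20\eta_2(A;H)$ with $k=\exp(O(\log^2(K/\varepsilon)))$.*

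We prove three lemmas first. They show that $w_x$ is close to $x$, that step 3 finds a large cluster, and that step 4 finds a good subspace for it.

LEMMA 3.2. *We have $(\sum_x\nu_xd_x^2)^{1/2}\le\varepsilon+2\eta_2(A;H)$. If $x$ is regular, then the largest eigenvalue of $\Psi_x$ is at least $1/2$, all other eigenvalues have modulus at most $\eta_x$, and $\operatorname{dist}(x,\mathbb Rw_x)\le d_x$.*

*Proof.* Since $\operatorname{tr}\sum_lE_l^2\le H$, the rank of $I-Q$ is at most $H/\tau\le\varepsilon^2N$. By (1.2), $\sum_x\nu_x|x-Qx|^2\le\varepsilon^2$. The first claim follows from the triangle inequality.

Let $x$ be regular and put $u=Qx$. Then $|u|^2\ge15/16$ and $\|\Psi_x-uu^{\mathsf T}\|_2\le\eta_x\le1/8$. Weyl's inequality gives the claims about the eigenvalues. The projector $\Pi=I-w_xw_x^{\mathsf T}$ commutes with $\Psi_x$, so

$$|u|^2\,\Pi u=\Psi_x\Pi u+\Pi(uu^{\mathsf T}-\Psi_x)u .$$

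It follows that $(|u|^2-\eta_x)|\Pi u|\le\eta_x$. Hence $|\Pi u|\le2\eta_x$ and $|\Pi x|\le d_x$. ∎

LEMMA 3.3. *Let $\mathcal S$ be a set of regular rows of weight $\beta\ge\varepsilon^2$. Then $\nu(\mathcal C_y)\ge\beta/(128H)$ for some $y\in\mathcal S$.*

*Proof.* Consider

$$\rho=\sum_{y\in\mathcal S}\nu_y(y\otimes y)(y\otimes y)^{\mathsf T},$$

which has trace $\beta$. Its eigenvalues after the $H$th sum to at most $\sum_{y\in\mathcal S}\nu_y\eta_y^2\le\beta/64$. Put $\mu=3\beta/(64H)$. The eigenvalues below $\mu$ therefore sum to at most $H\mu+\beta/64=\beta/16$. If $P$ is the spectral projector for the remaining eigenvalues, then

$$\sum_{x\in\mathcal S}\nu_x|P(x\otimes x)|^2\ge15\beta/16 .$$

By Lemma 3.2, $|x\otimes x-w_x\otimes w_x|^2=2(1-\langle x,w_x\rangle^2)\le1/8$. The triangle inequality gives

$$\sum_{x\in\mathcal S}\nu_x|P(w_x\otimes w_x)|^2\ge\big(\sqrt{15/16}-\sqrt{1/8}\big)^2\beta\ge\beta/3 .$$

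Since $\rho\succeq\mu P$, we obtain

$$\sum_{x,y\in\mathcal S}\nu_x\nu_y\langle w_x,y\rangle^4\ge\frac{\mu\beta}{3}=\frac{\beta^2}{64H}. \tag{3.3}$$

On the other hand, (1.2) gives

$$\sum_{x,y\in\mathcal S}\nu_x\nu_y\langle w_x,y\rangle^2\le\frac\beta N\le\frac{\beta K}{H}.$$

Thus the pairs with $\langle w_x,y\rangle^2<1/\Lambda$ contribute at most $\beta K/(H\Lambda)\le\beta^2/(128H)$ to (3.3). All inner products have modulus at most one, so the other pairs have total weight at least $\beta^2/(128H)$. Averaging over $y$ proves the lemma. ∎

LEMMA 3.4. *If $x$ is regular and $\langle w_x,y\rangle^2\ge1/\Lambda$, then*

$$\operatorname{dist}(x,F_y)\le d_x+\varepsilon+2\Lambda^{1/(2q)}\eta_x .$$

*Proof.* We may assume that $k<n$. The argument has three steps.

1. The coefficients $x^{\mathsf T}E_lx$ have sum of squares at most one. For $Z\succeq0$ and any vector $z$, the Cauchy–Schwarz inequality gives $|Z^{1/2}\Psi_xz|^2\le\sum_l|Z^{1/2}B_lz|^2$. That is, $\Psi_xZ\Psi_x\preceq\Phi(Z)$. By induction, $v=\Psi_x^qy$ satisfies
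$$vv^{\mathsf T}\preceq\Phi^q(yy^{\mathsf T}).$$

2. We have $\sum_lB_l^2\preceq Q(\sum_lE_l^2)Q\preceq\tau I$, so $\operatorname{tr}\Phi(Z)\le\tau\operatorname{tr}Z$ for $Z\succeq0$. The $(k+1)$st eigenvalue of $\Phi^q(yy^{\mathsf T})$ is therefore at most $\tau^q/k$. By step 1,
$$\operatorname{dist}(v,F_y)^2\le\tau^q/k .$$

3. By Lemma 3.2, $v=\alpha w_x+v'$ with $|\alpha|\ge2^{-q}\Lambda^{-1/2}$ and $|v'|\le\eta_x^q$. Hence
$$\operatorname{dist}(w_x,F_y)\le2^q\Lambda^{1/2}\Big(\sqrt{\tau^q/k}+\eta_x^q\Big)\le\varepsilon+\big(2\Lambda^{1/(2q)}\eta_x\big)^q .$$

The last distance is also at most one, and $\min(1,a^q)\le a$ for $a\ge0$. So it is at most $\varepsilon+2\Lambda^{1/(2q)}\eta_x$. Finally, $\operatorname{dist}(x,F_y)\le d_x+\operatorname{dist}(w_x,F_y)$. ∎

*Proof of Theorem* 3.1. By Lemma 3.3, each pass multiplies $\nu(\mathcal S)$ by at most $1-1/(128H)$. There are therefore at most $\min(c,m)$ passes, and each takes polynomial time.

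Let $\mathcal R$ be the set of regular rows that reach step 6 unassigned, so that $\nu(\mathcal R)\le\varepsilon^2$. A row that is not regular is at distance at most $1<4d_x$ from any subspace. Together with Lemma 3.4, this shows that every row is within

$$4d_x+\varepsilon+2\Lambda^{1/(2q)}\eta_x+\mathbf 1_{\mathcal R}(x)$$

of its subspace. By Lemma 3.2, the root mean square of this bound is at most

$$6\varepsilon+(8+2\Lambda^{1/(2q)})\,\eta_2(A;H).$$

This proves (3.2). Parts (a) and (b) follow by substitution. ∎

#### 3.1.3. Consequences.

In part (b) the factor multiplying $\eta_2$ does not depend on $K$. This is what makes the following equivalence possible.

COROLLARY 3.5. *Let $\mathcal A$ be any family of nonzero matrices, and let $N_A$ denote the stable rank of $A$. The following are equivalent.*

(i) *For every $\varepsilon>0$ there is a $K$ such that $e(A;KN_A,K)\le\varepsilon$ for all $A\in\mathcal A$.*

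(ii) *For every $\varepsilon>0$ there is a $K$ such that $\eta_2(A;KN_A)\le\varepsilon$ for all $A\in\mathcal A$.*

*Proof.* We may assume that $K\ge1$ and $\varepsilon\le1/2$. If (i) holds, Proposition 2.1 gives $\eta_2(A;K^3N_A)\le\sqrt2\,\varepsilon$. If (ii) holds, apply Theorem 3.1(b) with $H=\lfloor KN_A\rfloor$. The error is at most $26\varepsilon$, and both $k$ and $c/N_A$ are bounded in terms of $K$ and $\varepsilon$. ∎

The next statement gives sufficient conditions for two effects reported in [12]: the saving in memory and the small principal angles.

COROLLARY 3.6. *Fix $K\ge1$ and $0<\varepsilon\le1/2$.*

(a) *Suppose that $A$ has stable rank $N$, and that the Hadamard squares of $AA^{\mathsf T}$ and $A^{\mathsf T}A$ have rank at most $KN$. Then $A$ has an approximation* (1.1) *with relative error at most $9\varepsilon$ that occupies $O_{K,\varepsilon}(m+n+N^2)$ numbers.*

(b) *Suppose that $U$ has $N$ orthonormal columns, whose pairwise entrywise products (including squares) span at most $KN$ dimensions. After reordering the rows, there is an orthonormal block diagonal $\bar U$, with $O(KN\log(1/\varepsilon))$ blocks of $O(K^2/\varepsilon^6)$ columns each, such that*

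$$\|U-\bar U\bar U^{\mathsf T}U\|_F^2\le36\varepsilon^2N .$$

*Proof.* Combine Theorem 3.1(a) with section 2.1. In (b) the stable rank of $U$ is $N$. ∎

For comparison, a truncated SVD with relative error at most $1/2$ has rank at least $3N/4$. Its dense factors occupy at least $3N(m+n)/4$ numbers. The left side in (b) is the sum of the squared sines of the principal angles from range$(U)$ to range$(\bar U)$.

### 3.2. Higher Hadamard powers.

Theorem 3.1 is informative when $H$ is not much larger than the stable rank. Higher powers allow us to drop this comparison.

THEOREM 3.7. *Let $A\ne0$, let $J\ge2$ and $H\ge1$ be integers, and let $0<\varepsilon\le1/2$. Put*

$$L=\lfloor\log_2J\rfloor,\qquad D=H^{(L+2)/J}\,(8/\varepsilon^2)^{7L+2}.$$

*Suppose that $\eta_J(A;H)\le\varepsilon D^{-J/2}$, as is the case if $\operatorname{rank}(AA^{\mathsf T})^{\circ J}\le H$. Then*

$$e\big(A;\ \lceil6H^3\ln(1/\varepsilon)\rceil,\ \lceil2D/\varepsilon^2\rceil\big)\le2\varepsilon .$$

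The proof repeatedly passes to a subset of the rows and to a lower tensor power. Each step shrinks an enclosing ellipsoid, and the loss in weight is at most the cube of the gain. Throughout this subsection we write

$$\kappa=H^{1/J},\qquad\gamma=8/\varepsilon^2\ge32,\qquad k=\lceil2D/\varepsilon^2\rceil ,$$

so that $D=\kappa^{L+2}\gamma^{7L+2}$.

Call a set $\mathcal S$ of rows *$(j,h,\eta)$-enclosed* by a matrix $M$ if $\|M\|_F^2\le h$ and every $x\in\mathcal S$ satisfies

$$x^{\otimes j}=Mz_x+r_x,\qquad|z_x|\le1,\quad|r_x|\le\eta . \tag{3.4}$$

We allow $j=0$, with $x^{\otimes0}=1$. If $\mathcal S$ is nonempty, then taking norms gives

$$\sqrt h\ge1-\eta. \tag{3.5}$$

LEMMA 3.8. *Let $\mathcal S$ be $(j,h,\eta)$-enclosed by $M$. Let $p\le j$, and let $f\in(\mathbb R^n)^{\otimes p}$ have $|f|\le1$. For $b>0$, the set of $x\in\mathcal S$ with $\langle f,x^{\otimes p}\rangle^2\ge b$ is*

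$$\big(j-p,\ \|(f^{\mathsf T}\otimes I)M\|_F^2/b,\ \eta/\sqrt b\big)\text{-enclosed}.$$

*Proof.* Multiply (3.4) by $f^{\mathsf T}\otimes I$ and divide by $\langle f,x^{\otimes p}\rangle$. The new enclosing matrix is $(f^{\mathsf T}\otimes I)M/\sqrt b$. ∎

The main step is the following dichotomy.

LEMMA 3.9. *Let $\mathcal S$ be nonempty and $(j,h,D^{-j/2})$-enclosed, where $1\le j\le J$ and $h\le\kappa^j$. Then at least one of the following holds.*

(i) *A subset of weight at least $\nu(\mathcal S)/2$ lies within distance $\varepsilon$ of a subspace of dimension at most $k$.*

(ii) *There are an integer $1\le p<j$, a number $g\ge\kappa^p$, and a subset of weight at least $g^{-3}\nu(\mathcal S)$ that is $(j-p,\ h/g,\ D^{-(j-p)/2})$-enclosed.*

*Proof.* Let $M$ be the enclosing matrix, and suppose that (i) and (ii) both fail. For $i\ge0$ write

$$p=2^i,\qquad b_i=2(\varepsilon^2/2)^p,\qquad\lambda_i=\big((\kappa\gamma^7)^i/D\big)^p .$$

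If $p\le j$, then $i\le L$, and therefore

$$b_i\ge2\gamma^{-p},\qquad D^{-p}\le\lambda_i\le(\kappa\gamma)^{-2p}. \tag{3.6}$$

We say that *level $i$ is reached* if $p\le j$ and there are a set $\mathcal S_i\subseteq\mathcal S$ and a linear map $T_i$ on $(\mathbb R^n)^{\otimes p}$, with $\|T_i\|_2\le1$, such that

$$\nu(\mathcal S_i)\ge\frac{\nu(\mathcal S)}{2p^2},\qquad|T_ix^{\otimes p}|^2\ge b_i\ \text{ on }\mathcal S_i,\qquad\mathbb E_{\mathcal S_i}\,\phi_x\phi_x^{\mathsf T}\preceq\lambda_iI. \tag{3.7}$$

Here $\phi_x=T_ix^{\otimes p}/|T_ix^{\otimes p}|$. We will show that every level is reached, which contradicts $2^i\le j$.

1. *Level $0$ is reached.* Let $T_0$ project onto the orthogonal complement of the leading $\min(k,n)$ eigenvectors of $\mathbb E_{\mathcal S}xx^{\mathsf T}$. Since (i) fails, $\mathcal S_0=\{x\in\mathcal S:|T_0x|>\varepsilon\}$ has at least half the weight of $\mathcal S$. The second moment matrix of $T_0x$ on $\mathcal S$ has norm at most $1/k$. After restriction and normalization, its norm is at most $2/(k\varepsilon^2)\le1/D=\lambda_0$.

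2. *There is room to double the degree.* Assume that level $i$ is reached. For $y\in\mathcal S_i$ put
$$f_y=T_i^{\mathsf T}\phi_y,\qquad h_y=\|(f_y^{\mathsf T}\otimes I)M\|_F^2 .$$
By (3.7), $\mathbb E_{\mathcal S_i}h_y\le\lambda_ih$. So the set $\mathcal T=\{y\in\mathcal S_i:h_y\le2\lambda_ih\}$ satisfies
$$\nu(\mathcal T)\ge\nu(\mathcal S)/(4p^2)\ge\gamma^{-p}\nu(\mathcal S). \tag{3.8}$$
Take $y\in\mathcal T$. We have $\langle f_y,y^{\otimes p}\rangle^2\ge b_i$ and $D^{-j/2}\le\gamma^{-p}\le\sqrt{b_i}/2$. Lemma 3.8 and (3.5) give $h_y\ge b_i/4$. With (3.6) this yields
$$\tfrac12\gamma^{-p}\le h_y\le2(\kappa\gamma)^{-2p}\kappa^j .$$
Thus $\kappa^{j-2p}\ge\gamma^p/4>1$. Since $\kappa\ge1$, we conclude that $2p<j$.

3. *Large correlations are rare.* Draw $x,y$ independently from $\mathcal T$ according to their weights. Put
$$Z=\langle\phi_x,\phi_y\rangle^2/\lambda_i,\qquad G_0=(\kappa\gamma^6)^p .$$
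We claim that
$$\Pr(Z\ge G)<G^{-9/4}\qquad\text{for all }G\ge G_0. \tag{3.9}$$
Otherwise there are $G\ge G_0$ and $y\in\mathcal T$ such that $\mathcal S'=\{x\in\mathcal T:Z\ge G\}$ has weight at least $G^{-9/4}\nu(\mathcal T)$. On $\mathcal S'$ we have $\langle f_y,x^{\otimes p}\rangle^2\ge b_i\lambda_iG$. Put $g=b_iG/2$. Since $\gamma^p\le G^{1/6}$,
$$g\ge\gamma^{-p}G\ge\max(\kappa^p,G^{5/6}).$$
Moreover, $h_y/(b_i\lambda_iG)\le h/g$ and $b_i\lambda_iG\ge\lambda_i\ge D^{-p}$. By Lemma 3.8, the set $\mathcal S'$ is $(j-p,h/g,D^{-(j-p)/2})$-enclosed. By (3.8),
$$\nu(\mathcal S')/\nu(\mathcal S)\ge G^{-1/6-9/4}\ge G^{-5/2}\ge g^{-3}.$$
This is alternative (ii), which was assumed to fail. Hence (3.9) holds.

4. *Level $i+1$ is reached.* By (3.9),
$$\mathbb EZ^2\le G_0^2+\int_1^\infty2G^{-5/4}\,dG=G_0^2+8\le2G_0^2 .$$
Let $\rho=\mathbb E_{\mathcal T}(\phi_x\otimes\phi_x)(\phi_x\otimes\phi_x)^{\mathsf T}$ and $\mu=8\lambda_i^2G_0^2$. Then $\operatorname{tr}\rho^2=\lambda_i^2\,\mathbb EZ^2\le\mu/4$. So the eigenvalues of $\rho$ above $\mu$ sum to at most $1/4$. Let $P$ be the spectral projector for the other eigenvalues, and set
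$$\mathcal S_{i+1}=\{x\in\mathcal T:|P(\phi_x\otimes\phi_x)|^2\ge1/2\},\qquad T_{i+1}=P(T_i\otimes T_i).$$
By Markov's inequality, $\nu(\mathcal S_{i+1})\ge\nu(\mathcal T)/2\ge\nu(\mathcal S)/(8p^2)$. On this set,
$$|T_{i+1}x^{\otimes2p}|^2\ge b_i^2/2=b_{i+1}.$$
Restriction and normalization each cost a factor of at most two. The new second moment matrix therefore has norm at most
$$4\mu=32\lambda_i^2(\kappa\gamma^6)^{2p}\le\lambda_i^2(\kappa\gamma^7)^{2p}=\lambda_{i+1}.$$
Together with $2p<j$, this shows that level $i+1$ is reached. ∎

*Proof of Theorem* 3.7. Let the columns of $M$ be the leading right singular vectors of $A^{(J)}$, at most $H$ in number. Set aside the rows for which $\operatorname{dist}(x^{\otimes J},\operatorname{range}(M))>D^{-J/2}$. By Markov's inequality, their weight is at most $\varepsilon^2$. Any nonempty set $\mathcal S$ of the other rows is $(J,H,D^{-J/2})$-enclosed, and $H=\kappa^J$.

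Apply Lemma 3.9 to $\mathcal S$, and keep applying it to the subset in (ii) until (i) occurs. The condition $h\le\kappa^j$ is preserved because $g\ge\kappa^p$. The process ends because $j$ decreases and remains positive.

Let $g_*$ be the product of the gains $g$. The last set is enclosed with $h=H/g_*$ and with tolerance at most $D^{-1/2}\le1/32$. By (3.5), $g_*\le(32/31)^2H$. Hence a subset of $\mathcal S$ of weight at least

$$\tfrac12\,g_*^{-3}\,\nu(\mathcal S)\ge\nu(\mathcal S)/(3H^3)$$

lies within $\varepsilon$ of a subspace of dimension at most $k$.

Make this subset a cluster, remove it, and repeat. After at most $\lceil6H^3\ln(1/\varepsilon)\rceil$ rounds, the remaining weight is at most $\varepsilon^2$. The clustered rows, the remaining rows, and the rows set aside each contribute at most $\varepsilon^2$ to the squared error. ∎

Because the power of $H$ in the number of clusters does not depend on $J$, we obtain a second equivalence.

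COROLLARY 3.10. *Let $A_s$ be a sequence of nonzero matrices, and let $R_s\to\infty$. The following are equivalent.*

(i) *For every $\varepsilon>0$ there is a $C$ such that, for every $\delta>0$ and all large $s$, we have $e(A_s;R_s^C,R_s^\delta)\le\varepsilon$.*

(ii) *For every $\varepsilon>0$ there is a $C$ such that, for every $J$ and all large $s$, some matrix $B$ satisfies $\|A_s-B\|_F\le\varepsilon\|A_s\|_F$ and $\operatorname{rank}(BB^{\mathsf T})^{\circ J}\le R_s^C$.*

*Proof.* Assume that $\varepsilon\le1/2$. Given (i), take $\delta=1/J$ and obtain $B$ by projecting each row onto its subspace. Proposition 2.1 bounds the rank by $R_s^{C+1}$.

Given (ii), choose $J$ with $C(2+\log_2J)/J<\delta$, and apply Theorem 3.7 to $B$. For large $s$ it gives at most $R_s^{3C+1}$ clusters of rank at most $R_s^\delta$. The relative error for $A_s$ is at most $\varepsilon+2\varepsilon(1+\varepsilon)\le4\varepsilon$. ∎

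## 4. Examples and discussion.

### 4.1. The logarithm is necessary.

Proposition 2.1 suggests that a $J$th power of rank $H$ might correspond to clusters of rank $H^{O(1/J)}$. This is false if the number of clusters is a fixed power of $H$.

THEOREM 4.1. *For every $C\ge1$ there is an $\alpha>0$ with the following property. For every $J\ge2$ there are arbitrarily large $H$ and matrices $A$ with $\operatorname{rank}(AA^{\mathsf T})^{\circ J}\le H$ such that*

$$e(A;H^C,k)\le1/2\quad\Longrightarrow\quad k\ge H^{\alpha(\ln J)/J}.$$

We use two facts. For a positive semidefinite matrix $\rho$ of trace one, let $S(\rho)=-\operatorname{tr}\rho\ln\rho$. The first fact is a form of strong subadditivity [7]. On a tensor product of two spaces, the function $\rho\mapsto S(\rho)-S(\operatorname{tr}_2\rho)$ is concave, where $\operatorname{tr}_2$ is the partial trace over the second space.

The second fact concerns a distribution on $\xi\in\{\pm1\}^d$ with relative entropy $\Delta$ from the uniform distribution. If $\sigma=\mathbb E\,\xi\xi^{\mathsf T}/d$ and $P$ is an orthogonal projector of rank $\ell$, then

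$$\operatorname{tr}(P\sigma)\le(4\Delta+2\ell)/d. \tag{4.1}$$

To see this, let $z$ be a standard Gaussian vector. For uniform $\xi$,

$$\mathbb E\,e^{|P\xi|^2/4}=\mathbb E\,e^{\langle Pz,\xi\rangle/\sqrt2}\le\mathbb E\,e^{|Pz|^2/4}=2^{\ell/2}.$$

The variational inequality for relative entropy then bounds the mean of $|P\xi|^2/4$ under the given distribution by $\Delta+(\ell/2)\ln2$. This gives (4.1).

*Proof of Theorem* 4.1. Choose a multiple $a$ of $16$ such that $a\ge2^{16}$ and $a\ge32C\ln b$, where $b=3(a+1)$. Put $d=aJ$. For an integer $t\ge1$, let $A$ have one row

$$x=x_1\otimes\dots\otimes x_t,\qquad x_i=\xi_i/\sqrt d,$$

for every choice of $\xi_1,\dots,\xi_t\in\{\pm1\}^d$. Each $x_i^{\otimes J}$ is a symmetric tensor, so

$$\operatorname{rank}A^{(J)}\le\binom{d+J-1}{J}^t\le b^{Jt}=:H .$$

Suppose that $c\le H^C$ clusters of rank $k$ give error at most $1/2$. Then $\ln c\le td/32$. Let $Y$ be the cluster of a uniformly random row, and put $\rho_Y=\mathbb E[xx^{\mathsf T}\mid Y]$. The eigenvalues of $\rho_Y$ after the $k$th have sum at most $1/4$ on average. Splitting the spectrum at that point gives

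$$\mathbb E\,S(\rho_Y)\le\ln2+\ln k+\tfrac14\,t\ln d. \tag{4.2}$$

For a lower bound, condition $\xi_i$ on $Y,\xi_1,\dots,\xi_{i-1}$. Let $\sigma_i$ be the conditional mean of $x_ix_i^{\mathsf T}$, and let $\Delta_i$ be the relative entropy of this conditional law from the uniform one. By the chain rule, $\sum_i\mathbb E\Delta_i$ is the entropy of $Y$, which is at most $\ln c$.

Apply (4.1) to the leading $\ell=d/16$ eigenvectors of $\sigma_i$. All other eigenvalues are at most $1/\ell$, so

$$S(\sigma_i)\ge(7/8-4\Delta_i/d)\ln(d/16).$$

Let $\rho_Y^{(i)}$ be the second moment matrix of $x_1\otimes\dots\otimes x_i$ given $Y$. It is an average of matrices $uu^{\mathsf T}\otimes\sigma_i$, with $u=x_1\otimes\dots\otimes x_{i-1}$. Concavity gives

$$S(\rho_Y^{(i)})-S(\rho_Y^{(i-1)})\ge\mathbb E[S(\sigma_i)\mid Y].$$

Summing over $i$, we obtain

$$\mathbb E\,S(\rho_Y)\ge\Big(\frac{7t}8-\frac{4\ln c}d\Big)\ln\frac d{16}\ge\frac{3t}4\ln\frac d{16}. \tag{4.3}$$

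Since $d\ge2^{16}$, inequalities (4.2) and (4.3) imply

$$\ln k\ge\tfrac12t\ln d-4t\ln2\ge\tfrac14t\ln d .$$

Thus $k\ge J^{t/4}$, which is the claim with $\alpha=1/(4\ln b)$. ∎

### 4.2. The role of the stable rank.

Let $A_1$ have all vectors of $\{\pm1\}^d$ as its rows. Its stable rank is $d$ and $\operatorname{rank}A_1^{(2)}\le d^2$, so we may take $K=d$. Averaging (4.1) over the clusters gives

$$1-e(A_1;c,k)^2\le(4\ln c+2k)/d .$$

With $c\le e^{d/32}$ clusters, error $1/2$ therefore requires $k\ge d/4$. Thus the power of $K$ in Theorem 3.1(a) cannot be reduced below one.

Now let $A=\operatorname{diag}(A_1,I_{d^2})$, with the two blocks scaled to equal Frobenius norm. Then $\operatorname{rank}A^{(2)}\le2d^2\le2\operatorname{rank}A$. However, relative error $1/3$ for $A$ requires relative error at most $1/2$ on the first block. So $k\ge d/4$ unless $c>e^{d/32}$. The stable rank in Theorem 3.1 therefore cannot be replaced by the rank.

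### 4.3. Kernel matrices.

Let $G_\omega=[\exp(-\omega|z_i-z_j|^2)]$ be the Gaussian kernel matrix of $m$ points in any dimension. Write $G_\omega=AA^{\mathsf T}$. The rows of $A$ are unit vectors, its stable rank is $N=m/\|G_\omega\|_2$, and $G_\omega^{\circ J}=G_{J\omega}$. For an orthogonal projector $P$, the nuclear norm satisfies

$$\|G_\omega-PG_\omega P\|_*\le2\|(I-P)A\|_F\|A\|_F .$$

Suppose that the eigenvalues of $G_{2\omega}$ after the $H$th sum to at most $\eta^2m$. Theorem 3.1(b) then gives a clustered approximation with

$$\|G_\omega-\bar U\bar S\bar U^{\mathsf T}\|_*\le(12\varepsilon+40\eta)\|G_\omega\|_* .$$

It has $O(H\log(1/\varepsilon))$ clusters, and their rank depends only on $H/N$ and $\varepsilon$. Thus the spectra at two bandwidths can certify a clustered approximation, without any geometric assumption on the points.

## 5. Related work.

The format (1.1), the comparison with the SVD by memory, and the study of principal angles come from Savas and Dhillon [12]. Si, Hsieh, and Dhillon [13] applied the format to kernel matrices. The error bounds in both papers are expressed through a partition supplied by a clustering method. Algorithms for projective clustering, such as [3], compete with the best union of subspaces, but they do not say when that union is a good fit. Our hypotheses mention no partition.

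Tensor powers are the basis of algebraic subspace clustering [15, 16] and of the variety models of Ongie, Willett, Nowak, and Balzano [11]. These works start from a union of subspaces, or another variety, and exploit the low rank of the lifted data. Theorems 3.1 and 3.7 go in the opposite direction. Low dimensional spaces of pointwise products also occur in electronic structure calculations [9] and for Laplacian eigenfunctions [8].

The closest inverse theorems that we know are algebraic or combinatorial. Mirandola and Zémor [10] proved analogues of the theorems of Kneser and Vosper for entrywise products of subspaces. Bachoc, Couvreur, and Zémor [1] studied a version of Freiman's theorem in function fields. These results give exact structure when the dimension of the product space is below, or very near, twice the original dimension.

For subspaces spanned by characters of $\mathbb F_2^n$, the theorem of Gowers, Green, Manners, and Tao [6] gives exact structure for every $K$, with polynomial bounds. Corollary 3.6(b) has polynomial bounds for every real subspace and every $K$. Its conclusion is approximate, as Example 1.1 requires, and it does not imply the theorem in [6]. We are not aware of an earlier result of this generality.

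Several ingredients of the proofs are familiar. Inequality (3.3) is a perturbed form of the Welch bound [17]. The comparison of second and fourth moments parallels the use of additive energy [14]. Step 4 of Algorithm 1 is a form of the power method. Repeated reweighting by polynomials to approach low rank appears in the work of Barak, Kothari, and Steurer [2]. The factor-by-factor entropy argument in section 4.1 is a standard device in quantum information theory; see, e.g., Devetak and Winter [4].

## 6. Conclusions.

We have shown that low rank of a Hadamard power, which is an easy consequence of cluster structure, also forces approximate cluster structure. For the square, the rank per cluster depends only on the accuracy and on the ratio $K$ to the stable rank. This gives a spectral characterization of approximability by $O(N)$ clusters of bounded rank, and a polynomial time construction. For a $J$th power of rank $H$, exact or to high accuracy, polynomially many clusters of rank $H^{O((\log J)/J)}$ suffice at fixed accuracy, and the order of this exponent is optimal.

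The constants are large, and we make no claim about practical performance. Three questions remain open. The best power of $K$ in Theorem 3.1(a) lies between one and two. We do not know whether the rank in Theorem 3.1(b) can be made polynomial while the loss in the error stays constant. Nor do we know whether Theorem 3.7 holds with a tolerance independent of $H$.
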